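\documentclass[letterpaper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\pref}{\succcurlyeq}
\newcommand{\rd}{\mathit{RD}}
\newcommand{\rsd}{\mathit{RSD}}
\newcommand{\sd}{\mathit{SD}}
\newcommand{\cells}{\mathcal{C}}
\newcommand{\ext}{\mathcal{L}}

\title{A Characterization of Random Serial Dictatorship for Weak Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study what becomes of Gibbard's random dictatorship theorem when preferences may contain ties. Every anonymous, neutral, \emph{ex post} efficient, and strongly $\sd$-strategyproof social decision scheme is the sum of random serial dictatorship ($\rsd$) and corrections of two explicit kinds. When the set of alternatives may vary, $\rsd$ is the only anonymous, neutral, and strongly $\sd$-strategyproof scheme that is independent of duplicate alternatives and satisfies later-no-harm. This characterization assumes no efficiency. Moreover, no strongly $\sd$-strategyproof scheme Pareto-improves on $\rsd$, or on any other \emph{ex post} efficient and strongly $\sd$-strategyproof scheme.
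\end{abstract}

\noindent\textbf{JEL Classification Codes:} C6, D7, D8

\section{Introduction}

The basic result on incentives in randomized social choice is due to \citet{Gibb77}. If preferences are strict and there are at least three alternatives, then every \emph{ex post} efficient and strategyproof social decision scheme draws an agent from a fixed distribution and selects his favorite alternative. Equal treatment of the agents leaves a single rule, \emph{random dictatorship} ($\rd$). The theorem does not say what should happen when the chosen agent has several favorites. The customary answer is \emph{random serial dictatorship} ($\rsd$), which lets further randomly drawn agents break the tie. Unlike $\rd$, however, $\rsd$ may return a lottery that is stochastically dominated for every agent \citep{BoMo01,ABB13}. \citet{BBS16} showed that, with at least four agents and four alternatives, no anonymous and neutral extension of $\rd$ avoids this defect while retaining even a weak form of strategyproofness. Later work removed the assumption that the scheme extends $\rd$ \citep{BBEG18,BrLe25} and then neutrality \citep{Bran27}. These results tell us which extensions of $\rd$ do not exist. They leave open what the strategyproof extensions look like, whether $\rsd$ is special among them, and whether at least part of its inefficiency can be removed.

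We address these three questions for Gibbard's own notion of strategyproofness, known as strong $\sd$-strategyproofness. First, an anonymous, neutral, \emph{ex post} efficient, and strategyproof scheme can depart from $\rsd$ in only two ways (Theorem~\ref{thm:structure}). A group of agents may trigger a \emph{transfer} of probability to which all of its members are indifferent, and a tie between exactly two alternatives may be put to a \emph{vote}. Second, each departure is excluded by a familiar axiom. \emph{Later-no-harm} \citep{Wood97} excludes transfers, and independence of duplicate alternatives, a weak form of the independence of clones of \citet{Tide87}, then excludes votes. This gives our main result: when the set of alternatives may vary, $\rsd$ is the only anonymous, neutral, and strategyproof scheme that satisfies these two axioms (Theorem~\ref{thm:main}). Efficiency is a consequence here, not an assumption. To our knowledge, this is the first axiomatic characterization of $\rsd$ on the full domain of weak preferences. Third, the inefficiency of $\rsd$ cannot be reduced at a single profile without hurting some agent at some profile or giving up strategyproofness. The same holds for every \emph{ex post} efficient and strategyproof scheme, with no symmetry assumptions (Theorem~\ref{thm:secondbest}).

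Earlier work on ties has identified the first dictator but not the subsequent tie-breaking. \citet{Hyll80}, \citet{DPS07}, and \citet{Nand13} obtain random dictatorships or weak random dictatorships for cardinal preferences. \citet{Nand08} obtains weak random dictatorships from the axioms of \citet{PaPe86}. We show that, with anonymity, neutrality, and an infinite supply of alternatives, these axioms determine the tie-breaking as well (Corollary~\ref{cor:regular}). For deterministic rules, \citet{LaSv06} describe the efficient and strategyproof rules in terms of successive dictators and votes between two alternatives.

The closest results concern the assignment of objects. There, $\rsd$ is not characterized by symmetry, \emph{ex post} efficiency, and strategyproofness \citep{Erdi14,BaEh25,BZHo26}, but it is characterized once strategyproofness is strengthened to obvious strategyproofness \citep{PyTr24} or to probabilistic Maskin monotonicity \citep{Bast25}. Basteck's theorem shares with ours the idea of limiting how an agent can affect others without affecting himself. Whether a strategyproof assignment rule can improve on $\rsd$ was asked by \citet{Zhou90}. \citet{Erdi14} found such a rule when there are outside options. Without outside options, \citet{BaEh25} excluded improvements that satisfy the bounded invariance axiom of \citet{BoHe12}, a relative of later-no-harm. Theorem~\ref{thm:secondbest} settles the question for social choice without any invariance axiom.\footnote{In assignment, each agent's indifference classes are fixed in advance, whereas our agents choose which ties to report. Results for one domain therefore do not carry over to the other.}

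\section{Preliminaries}

There is a fixed set of agents $N=\{1,\dots,n\}$ and a finite nonempty set $A$ of alternatives, the \emph{agenda}. Agent $i$ reports a complete and transitive relation $\pref_i$ on $A$, with strict part $\succ_i$ and symmetric part $\sim_i$. The equivalence classes of $\sim_i$ are his \emph{classes}, and we write a relation by listing its classes from best to worst. The relation is \emph{strict} if all classes are singletons, in which case we also call the agent strict. An \emph{upper contour set} of $\pref_i$ is a set of the form $\{y\colon y\pref_i x\}$. A relation $\pref_i'$ \emph{refines} $\pref_i$ if $x\succ_i y$ implies $x\succ_i' y$.

For a profile $R=({\pref_1},\dots,{\pref_n})$ and $J\subseteq N$, let $R_J$ and $R_{-J}$ be the subprofiles of the agents inside and outside $J$. The set of agents who are not strict in $R$ is denoted by $T(R)$. The \emph{cells} of $R_J$ are the maximal sets of alternatives among which every member of $J$ is indifferent. They form a partition $\cells(R_J)$ of $A$, and for $J=\emptyset$ the only cell is $A$. Two alternatives in the same cell of $R$ are \emph{duplicates}.

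We identify each alternative with its unit vector in $\mathbb{R}^A$, so that lotteries are convex combinations of alternatives. For $p\in\mathbb{R}^A$ and $X\subseteq A$, let $p(X)=\sum_{x\in X}p(x)$, and let $p|_X$ be the vector that agrees with $p$ on $X$ and is zero elsewhere.

A \emph{social decision scheme} (SDS) maps every profile on $A$ to a lottery. It is \emph{anonymous} if permuting the agents leaves the lottery unchanged, and \emph{neutral} if renaming the alternatives in the profile renames them in the lottery. A \emph{variable-agenda SDS} specifies an SDS for every finite nonempty subset of an infinite set of potential alternatives. It has a property of SDSs if it has this property on each agenda, except that neutrality also covers renamings between different agendas.

For $K\subseteq N$ and a nonempty $X\subseteq A$, the lottery $\rsd(R_K,X)$ is obtained as follows. The agents in $K$ are put in a uniformly random order. Starting from $X$, each of them in turn keeps only his best alternatives among those that are left. One of the survivors is then drawn uniformly. We set $\rsd(R)=\rsd(R,A)$. For a given order of $N$, the following description is useful.
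\begin{quote}
An alternative $x$ survives if and only if, for every $y$, the first agent who is not indifferent between $x$ and $y$ (if there is one) prefers $x$. The survivors are then $x$ and its duplicates.\hfill$(\dagger)$
\end{quote}

\section{Efficiency, Strategyproofness, and Ties}

Agent $i$ weakly prefers lottery $p$ to lottery $q$ in the sense of \emph{stochastic dominance}, written $p\pref_i^{\sd}q$, if $p(U)\ge q(U)$ for all of his upper contour sets $U$. An alternative $y$ \emph{Pareto-dominates} $x$ if $y\pref_i x$ for all $i$ and $y\succ_i x$ for some $i$. An SDS is \emph{ex post efficient} if Pareto-dominated alternatives always receive probability zero.

An SDS $f$ is \emph{strongly $\sd$-strategyproof} if $f(R)\pref_i^{\sd}f(R')$ whenever $R$ and $R'$ differ only in the report of agent $i$. From now on, \emph{strategyproof} refers to this notion. The weak notion used by \citet{BBS16}, which only forbids $f(R')\succ_i^{\sd}f(R)$, appears in Remark~\ref{rem:weak} alone. $\rsd$ is strategyproof for each order of the agents: if an upper contour set $U$ of agent $i$ meets the set that is left at his turn, then reporting truthfully secures $U$, and otherwise no report can reach $U$.

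Two further axioms concern ties.
\begin{itemize}
\item An SDS satisfies \emph{later-no-harm} if, when an agent refines his last class, no alternative outside this class loses probability. An agent who has listed some alternatives thus cannot hurt any of them by going on to rank the rest.
\item A variable-agenda SDS is \emph{independent of duplicates} if adding a duplicate of an alternative $y$ does not change the probability of any alternative other than $y$ and its duplicates.
\end{itemize}
By $(\dagger)$, $\rsd$ is \emph{ex post} efficient and independent of duplicates. It also satisfies the following condition, stated for any function $g$ from profiles to $\mathbb{R}^A$, and hence later-no-harm.
\begin{enumerate}
\item[(L)] $g(R)(x)$ does not change when an agent rearranges the alternatives that he ranks strictly below $x$, keeping them strictly below $x$.
\end{enumerate}
The first part of the next lemma is standard \citep[see][]{Gibb77,MeSe20}.

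\begin{lemma}\label{lem:basic}
Let $f$ be a strategyproof SDS.
\begin{enumerate}
\item[(a)] Suppose that $R$ and $R'$ differ only in the report of agent $i$. Then $f(R)(U)=f(R')(U)$ for every common upper contour set $U$ of $\pref_i$ and $\pref_i'$. In particular, if $\pref_i'$ refines $\pref_i$, then $f(R)(I)=f(R')(I)$ for every class $I$ of $\pref_i$.
\item[(b)] If $f$ satisfies later-no-harm, then it satisfies \textup{(L)}.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply strategyproofness in both directions. For (b), let $B$ be the set of alternatives that the agent ranks strictly below $x$, and consider the report in which $B$ is merged into one last class. When $B$ is refined, no alternative outside $B$ loses probability, and by (a) their total probability stays the same. Hence all refinements of $B$ give $x$ the same probability.
\end{proof}

We now describe two ways of modifying $\rsd$. If the members of $J$ come first in the random order, they leave one cell $C$ of $R_J$, and the other agents continue with $\rsd(R_{-J},C)$. One can change the odds with which the cells are handed over. A \emph{transfer} for $R_J$ is a function $w\colon\cells(R_J)\to\mathbb{R}$ such that
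\[
\sum_{C\in\cells(R_J)}w(C)=0\qquad\text{and}\qquad\sum_{C\subseteq I}w(C)=0\quad\text{for every class $I$ of every $i\in J$.}
\]
For illustration, let $J$ consist of six agents with the following preferences, where $a,b,c,d$ are nonempty sets that partition $A$.
\begin{equation}\label{eq:square}
\begin{aligned}
\text{two agents: }& a\cup c,\ b\cup d &\qquad \text{one agent: }& b\cup d,\ a\cup c\\
\text{two agents: }& a\cup d,\ b\cup c &\qquad \text{one agent: }& b\cup c,\ a\cup d
\end{aligned}
\end{equation}
The cells are $a,b,c,d$, and $w(a)=w(b)=\varepsilon$, $w(c)=w(d)=-\varepsilon$ defines a transfer. It does not affect the welfare of the six agents, but it may matter to everybody else.

One can also change how a tie between two alternatives is broken. For a pair $C=\{x,y\}$, let $J(C)$ be the set of agents who are indifferent between $x$ and $y$ in $R$. We call $C$ a \emph{two-way tie} of $R$ if it is a cell of $R_{J(C)}$. A \emph{vote} on $C$ by a set of agents assigns a multiple of $x-y$ to each profile of their strict rankings of $C$. This multiple may depend only on how many of them prefer $x$, and it must be zero when they all agree. A vote by the empty set is zero.

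\section{The Results}

All of our theorems are proved by studying the difference of two strategyproof SDSs, by induction on the number of agents who report ties. Call a function $g$ from profiles to $\mathbb{R}^A$ \emph{balanced} if $g(R)(A)=0$ for all $R$, and $g(R')(I)=g(R)(I)$ whenever $R'$ arises from $R$ by refining one agent's relation and $I$ is a class of the coarser relation. By Lemma~\ref{lem:basic}, the difference of two strategyproof SDSs is balanced.

Let $\ext(R_J)$ be the set of profiles that extend $R_J$ by strict relations for all agents outside $J$. For such an agent $j$, let $t_j(C)$ be his best alternative in $C$. Part (c) of the following lemma is a version of Gibbard's theorem for functions that may take negative values.

\begin{lemma}\label{lem:cells}
Let $g$ be balanced, let $J\subseteq N$, and suppose that $g(R)=0$ whenever $T(R)\subsetneq J$. Fix $R_J$ and a cell $C$ of $R_J$. The following statements hold for the profiles $R\in\ext(R_J)$.
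\begin{enumerate}
\item[(a)] $g(R)(I)=0$ for every class $I$ of every $i\in J$.
\item[(b)] $g(R)(C)$ does not depend on $R$, and $g(R)|_C$ depends only on how the agents outside $J$ rank $C$.
\item[(c)] Suppose that $J\ne N$, that $|C|\ge3$, and that $g(R)$ vanishes on $C\setminus\{t\}$ whenever $t_j(C)=t$ for all $j\notin J$. Then there are real numbers $\lambda_j$ such that $g(R)|_C=\sum_{j\notin J}\lambda_j\,t_j(C)$ for all $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Refining the relation of agent $i$ to a strict one yields a profile on which $g$ vanishes, and it does not change the value on $I$.

(b) Let an agent outside $J$ swap two adjacent alternatives $x$ and $y$. Both of his reports refine the relation whose only tie is between $x$ and $y$, so $g$ changes by a multiple of $x-y$. If $x$ and $y$ lie in different cells, then some member of $J$ has a class that contains $x$ but not $y$, and the multiple is zero by (a). Hence no swap changes $g(R)(C)$, and only swaps of two members of $C$ change $g(R)|_C$. The claim follows because two strict relations are connected by adjacent swaps of only those pairs on which they disagree.

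(c) By (b), $h=g|_C$ is a function of the rankings of $C$ by the agents outside $J$. We may assume that these agents put $C$ above all other alternatives, so a swap of two alternatives $x,y$ that are adjacent within $C$ changes $h$ by a multiple of $x-y$. Let $D$ be this change when agent $j$ moves $y$ from just below $x$ to just above $x$.

Suppose that another agent swaps an adjacent pair $\{u,u'\}\ne\{x,y\}$. The two swaps commute, so the resulting change in $D$ is a multiple of both $x-y$ and $u-u'$, and hence zero. Thus $D$ depends on the other agents only through their comparisons of $x$ and $y$.

If $t=t_j(C)$ is neither $x$ nor $y$, we can therefore move $t$ to the top of all other rankings without changing $D$. Then $h=g(R)(C)\,t$ both before and after the swap, so $D=0$. It follows that $h$ depends only on the alternatives $t_j(C)$, $j\notin J$.

If $x=t_j(C)$, we can move a third alternative of $C$ to the top of all other rankings without changing $D$. After that, the other agents' comparisons of $x$ and $y$ are irrelevant too. So $D=\lambda_j^{xy}(y-x)$ for a constant $\lambda_j^{xy}=\lambda_j^{yx}$. Changing the top of agent $j$ from $x$ to $y$ to $z$ and back to $x$ gives
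\[
\lambda_j^{xy}(y-x)+\lambda_j^{yz}(z-y)+\lambda_j^{zx}(x-z)=0,
\]
so these three constants are equal. Hence $\lambda_j^{xy}=\lambda_j$ for all pairs, and $h-\sum_j\lambda_jt_j(C)$ is a constant vector. The profiles with a common top $t$ show that this vector is a multiple of $t$ for every $t\in C$, so it is zero.
\end{proof}

\subsection{The structure of strategyproof extensions}

\begin{theorem}\label{thm:structure}
Let $f$ be an anonymous, neutral, ex post efficient, and strategyproof SDS. Then there is a transfer $w_{R_J}$ for every subprofile $R_J$, and a vote $v_{R_J,C}$ by $N\setminus J$ on every two-element cell $C$ of $R_J$, such that for all $R$,
\[
f(R)=\rsd(R)+\sum_{J\subseteq N}\ \sum_{C\in\cells(R_J)}w_{R_J}(C)\,\rsd(R_{-J},C)+\sum_{\substack{C\text{ two-way}\\ \text{tie of }R}}v_{R_{J(C)},C}\bigl(R_{-J(C)}\bigr).
\]
If $f$ also satisfies later-no-harm, then all transfers can be taken to be zero.
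\end{theorem}

\begin{proof}
We use \emph{ex post} efficiency only through the following consequence, again stated for an arbitrary function $g$.
\begin{enumerate}
\item[(E)] $g(R)(x)=0$ if $T(R)\neq N$ and there is an alternative $t$ with $t\succ_i x$ for all $i\notin T(R)$ and $t\sim_i x$ for all $i\in T(R)$.
\end{enumerate}
Call $g$ \emph{admissible} if it is balanced, anonymous, neutral, and satisfies (E). The admissible functions form a vector space that contains $g_0=f-\rsd$. For $k=0,\dots,n$, assume that $g_k$ is admissible and vanishes whenever $|T(R)|<k$. We define the transfers and votes for all sets $J$ of size $k$ and subtract them to obtain $g_{k+1}$.

\emph{Step 1: Transfers and votes.} Fix $J$ with $|J|=k$ and a subprofile $R_J$. For every cell $C$, let $w_{R_J}(C)=g_k(R)(C)$, where $R\in\ext(R_J)$. By Lemma~\ref{lem:cells}(a) and (b), this is a well-defined transfer. We claim that, for $R\in\ext(R_J)$,
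\begin{equation}\label{eq:cell}
g_k(R)|_C=w_{R_J}(C)\,\rsd(R_{-J},C)\qquad\text{if $J=N$ or $|C|\neq2$.}
\end{equation}
This is trivial if $|C|=1$. If $J=N$, the members of $C$ are duplicates, and neutrality implies that $g_k(R)$ is constant on $C$. If $J\neq N$ and $|C|\ge3$, then $T(R)=J$, so (E) provides the hypothesis of Lemma~\ref{lem:cells}(c). The numbers $\lambda_j$ are equal by anonymity and sum to $w_{R_J}(C)$, which proves \eqref{eq:cell}.

For $|C|=2$, define $v_{R_J,C}(R_{-J})$ as the left-hand side of \eqref{eq:cell} minus the right-hand side. This is a vote by Lemma~\ref{lem:cells}(b), anonymity, and (E). Now define, for \emph{every} profile $R$,
\[
s_J(R)=\sum_{C\in\cells(R_J)}w_{R_J}(C)\,\rsd(R_{-J},C)+\sum_{C}v_{R_J,C}(R_{-J}),
\]
where the second sum ranges over the two-element cells $C$ of $R_J$ with $J(C)=J$. Let $g_{k+1}=g_k-\sum_{|J|=k}s_J$.

If some member of $J$ is strict, then every cell of $R_J$ is one of his singleton classes, so the transfer is zero and there are no votes. Hence $s_J(R)=0$ unless $J\subseteq T(R)$. Moreover, $s_J(R)=g_k(R)$ if $T(R)=J$. Therefore $g_{k+1}$ vanishes whenever $|T(R)|\le k$.

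\emph{Step 2: $g_{k+1}$ is admissible.} The construction commutes with permutations of agents and alternatives, so $\sum_{|J|=k}s_J$ is anonymous and neutral.

We next check that $s_J$ is balanced. Clearly $s_J(R)(A)=0$. For $i\in J$, the vector $s_J(R)$ sums to zero on every class of $i$ in every profile, so the refinement condition holds for $i$. For $j\notin J$, it holds for each term $\rsd(R_{-J},C)$ by Lemma~\ref{lem:basic}. A refinement by $j$ affects the vote on $C$ only if $C$ lies within one of his classes, and then the vote contributes zero to each of these classes, both before and after the refinement.

Finally, let $R$, $x$, and $t$ be as in (E). We may assume that $J\subseteq T(R)$. Then $x$ and $t$ lie in the same cell $C$ of $R_J$, and $t$ Pareto-dominates $x$ for the agents outside $J$. So $\rsd(R_{-J},C)(x)=0$, and if a vote on $C$ occurs in $s_J(R)$, it is unanimous. Thus $s_J(R)(x)=0$.

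This completes the induction. Since $g_{n+1}=0$, we have $f=\rsd+\sum_Js_J$, which is the asserted formula.

\emph{Step 3: Later-no-harm.} If $f$ satisfies later-no-harm, then $g_0$ satisfies (L) by Lemma~\ref{lem:basic}. Assume that $g_k$ satisfies (L), and let $|J|=k$. Suppose for contradiction that $w_{R_J}\ne0$ for some $R_J$, and choose such an $R_J$ with the largest total number of classes. Then $J\neq\emptyset$. Let $C$ be a cell with $w_{R_J}(C)\neq0$, and let $i\in J$.

The class of $i$ that contains $C$ is not a singleton, since otherwise it would equal $C$ and force $w_{R_J}(C)=0$. On the other hand, all classes of $i$ below $C$ are singletons. Otherwise we could split one of them; $C$ would remain a cell, and by (L) its transfer would not change, contrary to the choice of $R_J$. So $C$ is the intersection, over all $i\in J$, of the lowest non-singleton class of $i$. This description does not depend on $C$. Hence exactly one cell has a nonzero transfer, which is impossible because transfers sum to zero.

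Thus $s_J$ consists of votes only. Suppose that an agent rearranges the alternatives strictly below $x$. This changes neither the cell $C$ of $x$ in $R_J$ nor any agent's comparison of $x$ with another member of $C$. If $|C|=2$, then $v_{R_J,C}$ equals $g_k|_C$ on $\ext(R_J)$, so by (L) its $x$-coordinate does not change either. Hence $s_J$ satisfies (L), and so does $g_{k+1}$.
\end{proof}

Theorem~\ref{thm:structure} gives a necessary condition: not every choice of transfers and votes yields a strategyproof SDS. Both kinds of corrections do occur, as Remark~\ref{rem:independence} shows.

\subsection{The characterization}

\begin{theorem}\label{thm:main}
A variable-agenda SDS is anonymous, neutral, strategyproof, independent of duplicates, and satisfies later-no-harm if and only if it is $\rsd$.
\end{theorem}

\begin{proof}
We have seen that $\rsd$ has these properties. Let $f$ be any variable-agenda SDS that has them.

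Consider a profile $R$ on $A$ with at least one strict agent, so that $R$ has no duplicates, and fix $z\notin A$. For $y\in A$, let $R^y$ be the profile on $A\cup\{z\}$ in which the strict agents of $R$ insert $z$ immediately below $y$, and the other agents add $z$ to the class of $y$. Then $T(R^y)=T(R)$, and
\begin{equation}\label{eq:copy}
f(R^y)(u)=f(R)(u)\qquad\text{for all }u\in A\setminus\{y\}.
\end{equation}
Indeed, adding $z$ as a duplicate of $y$ does not change the probability of $u$. By Lemma~\ref{lem:basic}(a), neither does letting the previously strict agents split $\{y,z\}$ one after another, because $\{u\}$ is a class for each of them. Independence of duplicates will be used only through \eqref{eq:copy}.

We first show that $f$ satisfies (E). Let $R$, $x$, and $t$ be as in (E), and let $\alpha=f(R)(x)$. By \eqref{eq:copy}, $f(R^t)(x)=\alpha$. Starting from $R^t$, let every strict agent move $z$ down to the position immediately above $x$, and call the result $Q$. No agent changes the set of alternatives that he prefers to $x$, so $f(Q)(x)=\alpha$ by Lemma~\ref{lem:basic}(a).

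The agents in $T(R)$ are indifferent between $t$, $x$, and $z$. Hence $Q$ is $R^x$ with the names $x$ and $z$ exchanged, and neutrality gives $f(R^x)(z)=\alpha$. By \eqref{eq:copy}, $f(R^x)(x)+f(R^x)(z)=\alpha$, so $f(R^x)(x)=0$.

But $R^x$ also arises from $Q$ by letting the strict agents, one after another, swap $x$ above $z$. Let $B$ be the set of alternatives that such an agent ranks above both. His swap preserves the probability of $B$, and by strategyproofness it does not lower that of $B\cup\{x\}$. So $0=f(R^x)(x)\ge f(Q)(x)=\alpha$, which proves (E).

The proof of Theorem~\ref{thm:structure} now applies on every agenda and shows that $f$ is the sum of $\rsd$ and votes. Suppose for contradiction that some vote $v_{R_J,C}$ is nonzero, and choose one for which $|J|$ is minimal over all agendas. Then $J\ne N$. Write $C=\{x,y\}$ and pick $R\in\ext(R_J)$ with $v_{R_J,C}(R_{-J})\neq0$. Then $T(R)=T(R^x)=J$.

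Every two-way tie $C'$ of $R$ or $R^x$ has $J(C')\subseteq J$, and by minimality its vote is zero unless $J(C')=J$. In both profiles, the probability of $y$ can therefore differ from that under $\rsd$ only through a vote on the cell of $y$ for the agents in $J$. In $R$, this cell is $C$, so $f(R)(y)\neq\rsd(R)(y)$. In $R^x$, it is $\{x,y,z\}$, on which there is no vote, so $f(R^x)(y)=\rsd(R^x)(y)$. Since both $f$ and $\rsd$ satisfy \eqref{eq:copy}, this is a contradiction.
\end{proof}

The same proof extends the theorem of \citet{PaPe86} to weak preferences in the anonymous and neutral case. A variable-agenda SDS is \emph{regular} if removing an alternative never lowers the probability of a remaining one. Their other consistency axiom, independence of irrelevant alternatives, is built into our model.

\begin{corollary}\label{cor:regular}
A variable-agenda SDS is anonymous, neutral, ex post efficient, and regular if and only if it is $\rsd$.
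\end{corollary}

\begin{proof}
$\rsd$ is regular by $(\dagger)$. Let $f$ have the four properties. Removing a Pareto-dominated alternative does not change the lottery, because this alternative has probability zero and no other alternative loses probability. In particular, \eqref{eq:copy} holds. It remains to derive later-no-harm and strategyproofness.

Suppose that agent $i$ \emph{raises} $y$, that is, moves it to a higher position and changes nothing else, turning $R$ into $R'$. Let $Q$ arise from $R$ by adding an alternative $z$ that agent $i$ puts in the new position of $y$ and all other agents put in the class of $y$. Then $z$ Pareto-dominates $y$. Removing $y$ from $Q$ gives a renaming of $R'$, and removing $z$ gives $R$. Hence $f(R')(u)=f(Q)(u)\le f(R)(u)$ for all $u\in A\setminus\{y\}$: raising an alternative helps no other alternative.

Let $I=\{y_1,\dots,y_k\}$ be a class of agent $i$. He can turn $I$ into the strict ranking $y_1,\dots,y_k$ by raising $y_1,\dots,y_{k-1}$ in turn. He can restore the tie by raising $y_2,\dots,y_k$ in turn. So ranking $I$ strictly does not change the probability of any alternative outside $I$. The same holds for every refinement of $I$, since it can be refined further to a strict ranking, one class at a time. This gives later-no-harm.

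It also shows that a set $U$ receives the same probability under all reports of $i$ for which $U$ is an upper contour set, since all of them refine the relation $U,\,A\setminus U$. Any report can be turned into one of these by raising the members of $U$ to the top one at a time, which does not lower the probability of $U$. So $f$ is strategyproof, and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{The limits of improvement}

We return to a fixed agenda. The next theorem needs neither symmetry nor the axioms on ties.

\begin{theorem}\label{thm:secondbest}
Let $f$ and $f'$ be strategyproof SDSs, and let $f$ be ex post efficient. If $f'(R)\pref_i^{\sd}f(R)$ for all $R$ and $i$, then $f'(R)\sim_i^{\sd}f(R)$ for all $R$ and $i$. In particular, no strategyproof SDS Pareto-improves on $\rsd$.
\end{theorem}

\begin{proof}
The function $g=f'-f$ is balanced. We show by induction on $|T(R)|$ that $g(R)=0$ whenever $T(R)\ne N$. Let $J=T(R)$, and let $C$ be a cell of $R_J$. By Lemma~\ref{lem:cells}(b), $g|_C$ does not change if the agents outside $J$ move $C$ above all other alternatives while keeping its internal ranking. Then $C$ and $\{t_j(C)\}$ are upper contour sets of each $j\notin J$. Consequently, on all of $\ext(R_J)$,
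\[
g(\cdot)(C)\ge0\qquad\text{and}\qquad g(\cdot)(t_j(C))\ge0\quad\text{for all }j\notin J.
\]
The first inequality holds for every cell, and the values sum to zero. So $g(\cdot)(C)=0$, and $g|_C$ vanishes whenever it is nonnegative.

Suppose that all agents outside $J$ have the same best alternative in $C$. The other members of $C$ are then Pareto-dominated and receive probability zero under $f$. So $g|_C$ is nonnegative and vanishes. If $|C|=2$ and these agents disagree, then each member of $C$ is the best one for some of them, and again $g|_C$ is nonnegative and vanishes.

If $|C|\ge3$, Lemma~\ref{lem:cells}(c) now gives $g|_C=\sum_{j\notin J}\lambda_jt_j(C)$ with $\sum_j\lambda_j=0$. A profile in which no other agent outside $J$ shares the best alternative of $j$ in $C$ shows that $\lambda_j\ge0$. So all $\lambda_j$ are zero, which completes the induction.

Finally, let $R$ and $i$ be arbitrary. Refining $\pref_i$ to a strict relation yields a profile on which $g$ vanishes. Hence $g(R)(I)=0$ for every class $I$ of agent $i$.
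\end{proof}

Theorem~\ref{thm:structure} also shows how large the unavoidable loss is.

\begin{corollary}\label{cor:loss}
Let $n\ge4$ and $|A|=n(n-1)$. There are a profile $R$, a lottery $q$, and an upper contour set $U_k$ for each agent $k$ such that every anonymous, neutral, ex post efficient, and strategyproof SDS $f$ satisfies, for all $k$,
\[
q\succ_k^{\sd}f(R),\qquad q(U_k)=1,\qquad\text{and}\qquad f(R)(U_k)<3/n.
\]
\end{corollary}

\begin{proof}
Let $A$ consist of the pairs $(i,j)$ of distinct agents, with indices modulo $n$. The first class of agent $k$ is $\{(k,j)\colon j\ne k\}$. He ranks all other alternatives strictly: first $(k-1,k)$, then the remaining pairs $(i,k)$, then the remaining pairs $(i,i+1)$, and then the rest. Let $U_k$ be the set of the $3n-4$ alternatives that precede the rest.

The first classes are disjoint and have at least three elements, so there are no two-way ties. For nonempty $J$, every cell of $R_J$ is a class of some member of $J$, so all transfers are zero. By Theorem~\ref{thm:structure}, $f(R)=\rsd(R)$. This is the uniform lottery on $A$, because $(i,j)$ is chosen when $i$ comes first and $j$ second. Hence $f(R)(U_k)=\frac{3n-4}{n(n-1)}<\frac3n$.

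Let $q$ be uniform on the $n$ pairs $(i,i+1)$. Both lotteries give probability $1/n$ to the first class of agent $k$. Next, $q$ gives $1/n$ to $(k-1,k)$, which is what $f(R)$ gives to all pairs $(i,k)$ together. Each further alternative in $U_k$ is more likely under $q$ than under $f(R)$, and $q(U_k)=1$. So $q\succ_k^{\sd}f(R)$.
\end{proof}

At this profile, $q$ is better for every agent whatever his utility function is, and it is better by a factor of more than $n/3$ if his utility function is close to the indicator of $U_k$. Under $\rsd$, every agent receives a favorite alternative with probability at least $1/n$, so for nonnegative utilities the factor never exceeds $n$. In this worst-case sense, $\rsd$ is within a factor of three of every scheme covered by Theorem~\ref{thm:structure}.

\subsection{The role of the axioms}

\begin{remark}\label{rem:independence}
For $n\ge6$, none of the five axioms in Theorem~\ref{thm:main} can be dropped, even if \emph{ex post} efficiency is added. Each of the following schemes differs from $\rsd$, is \emph{ex post} efficient, and satisfies all axioms but the named one.

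\emph{Anonymity.} Use a fixed order of the agents.

\emph{Neutrality.} Choose among the survivors of $\rsd$ by a fixed ranking of all potential alternatives.

\emph{Strategyproofness.} Draw $X$ uniformly from the distinct first classes of the agents and return $\rsd(R,X)$.

\emph{Independence of duplicates.} Run $\rsd$, but as soon as exactly two alternatives are left, decide between them by simple majority, tossing a fair coin in case of a draw.

\emph{Later-no-harm.} Run $\rsd$, but if the set $J$ of the first six agents has preferences of the form \eqref{eq:square}, add the transfer given there, with $\varepsilon=1/720$, to the probabilities with which $J$ hands over the cells. These probabilities remain positive, since each cell results from more than one of the $720$ orders of $J$. The preferences determine the labels $a,b,c,d$ up to exchanging $c$ and $d$, so the scheme is well defined, anonymous, and neutral. It is independent of duplicates and has the same support as $\rsd$. It differs from $\rsd$ when six agents report \eqref{eq:square} and all others are completely indifferent.

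To verify strategyproofness of this last scheme, condition on $J$. An agent outside $J$ cannot influence which cell is handed over and then faces $\rsd$. Let $i\in J$, and let $U$ be one of his true upper contour sets. If he is truthful, $U$ has the same probability as under $\rsd$. So we need only consider a misreport that creates the form \eqref{eq:square}. Suppose that he reports $a\cup c,\,b\cup d$; the other three cases are analogous. With $r(C)=\rsd(R_{-J},C)(U)$, the transfer raises the probability of $U$ by at most
\[
\varepsilon\bigl(|r(a)-r(c)|+|r(b)-r(d)|\bigr).
\]
We compare this with his loss under $\rsd$, which is nonnegative for every order of $J$. There are two orders that start with $i$ and lead to $a$ and $c$, respectively. In both, the truth would have secured $U$, so his losses are $1-r(a)$ and $1-r(c)$. There are also two orders that start with the agent who reports $b\cup d,\,a\cup c$, continue with $i$, and lead to $b$ and $d$, respectively. If $U$ meets $b\cup d$, his losses in them are $1-r(b)$ and $1-r(d)$. Otherwise $r(b)=r(d)=0$. Each of these four orders has probability $\varepsilon$, so his expected loss is at least as large as his gain.
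\end{remark}

\begin{remark}\label{rem:weak}
Theorem~\ref{thm:secondbest} fails if $f'$ is only required to be strategyproof in the weak sense. Let $n=7$ and $A=\{a,b,c,d\}$. Apply the transfer of Remark~\ref{rem:independence} only if $J=\{1,\dots,6\}$, these agents report \eqref{eq:square} with the singleton cells $a,b,c,d$ in the roles shown there, and $\frac12a+\frac12b\pref_7^{\sd}\frac12c+\frac12d$. The resulting SDS never harms an agent relative to $\rsd$ and sometimes strictly benefits agent $7$. Agents $1,\dots,6$ cannot gain on any upper contour set, by the argument above. The same is true of agent $7$ if his true preferences satisfy the last condition. If they do not, then any misreport that triggers the transfer strictly lowers the probability of one of his upper contour sets, and any other misreport leaves him with $\rsd$.
\end{remark}

\end{document}
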